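\documentclass[reqno,10pt]{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\no}{\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cn}{\tilde{C}^{(n)}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[The $K$-extremal copula in growing dimension]
{Sharp approximation by the $K$-extremal copula in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the copula of the $K$ largest order statistics of $n$ iid continuous random variables with its limit, the $K$-extremal copula, for all $2\le K\le n$. Their uniform distance has exact order $K/n$. Their total variation distance tends to $1-e^{-t^2/4}$ when $K/\sqrt n\to t$, so it vanishes if and only if $K=o(\sqrt n)$. We also determine the Hellinger distance, up to absolute constants, for every set of ranks not exceeding $n/10$.
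\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

When the $K$ largest values of an iid sample of size $n$ are modelled by a multivariate extreme value distribution, one would like to know how large $K$ can be before the model misrepresents their dependence. Sanfins and Valle \cite{SV}, extending the case $K=2$ of \cite{MS}, showed that these distributions share a single copula $C_K$, the $K$-extremal copula. They also proved that, for a continuous parent distribution, the copula $\Cn_K$ of the $K$ largest order statistics converges weakly to $C_K$. Their result is for fixed $K$ and has no rate. Here we replace it by two-sided estimates valid for all $2\le K\le n$. The approximation holds uniformly if and only if $K=o(n)$, and in total variation if and only if $K=o(\sqrt n)$.

Av\'erous, Genest and Kochar \cite{AGK} compared the dependence of pairs of order statistics across ranks and sample sizes, and computed their Kendall's tau. Gaussian limits for the copula of a pair are studied in \cite{AKT}. Falk, Padoan and Rizzelli \cite{FPR} obtained total variation convergence of copulas in a different setting, that of componentwise maxima in fixed dimension. The closest quantitative results we know concern the order statistics themselves: for a uniform parent, the normalized vector of the $K$ largest is within $O(K/n)$ of its limit in total variation, see Reiss \cite[Chapter 5]{Reiss} and Diaconis and Freedman \cite{DF}. It turns out that this does not carry over to copulas. If $\sqrt n\ll K\ll n$, the two vectors are asymptotically indistinguishable, while their copulas are asymptotically singular.

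The threshold $\sqrt n$ is caused by consecutive ranks. Our last result treats arbitrary sets of ranks up to $n/10$. It shows that the threshold becomes $n^{2/3}(\log n)^{-1/3}$ if every second order statistic is kept, and $n^{2/3}$ if every third is kept.

The results are stated and discussed in section \ref{sec:stat} and proved in section \ref{sec:proofs}.

\section{Statements}
\label{sec:stat}

Let $2\le K\le n$. The letters $c$ and $C$, without subscripts, denote positive absolute constants which may change at each occurrence. The constants in $O(\cdot)$ are also absolute.

Let $E_1,E_2,\dots$ be iid standard exponential variables, and let $\Gamma_j=E_1+\dots+E_j$ have distribution function $F_j$ and density $f_j$. Let $U_1<\dots<U_n$ be the order statistics of a uniform sample on $(0,1)$, where $U_j$ has distribution function $F_{j,n}$ and density $f_{j,n}$. A multivariate extreme value vector in the sense of \cite{SV} is obtained by applying a strictly decreasing function to each of $\Gamma_1,\dots,\Gamma_K$. The $K$ largest order statistics of a continuous iid sample are obtained in the same way from $U_1,\dots,U_K$. Identifying a copula with its probability measure, we thus have
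\begin{equation}\label{eq:cop}
C_K=\text{law of }\big(1-F_j(\Gamma_j)\big)_{j\le K},\qquad
\Cn_K=\text{law of }\big(1-F_{j,n}(U_j)\big)_{j\le K}.
\end{equation}
No domain of attraction condition is needed in what follows.

Call a set monotone if its indicator is nondecreasing in all coordinates or nonincreasing in all coordinates. Denote by
$$
D_\infty(K,n)\le D_{\mathrm{mon}}(K,n)\le \TV(K,n)
$$
the suprema of $|\Cn_K(A)-C_K(A)|$ over, respectively, the sets $A=\prod_j[0,u_j]$, the monotone Borel sets and all Borel sets. The first is the uniform distance between the distribution functions, and the last is the total variation distance. Our first result gives the order of the first two.

\begin{theorem}\label{th:unif}
For all $2\le K\le n$,
$$
c\,\frac Kn\le D_\infty(K,n)\le D_{\mathrm{mon}}(K,n)\le C\,\frac Kn .
$$
\end{theorem}

To study total variation we put both copulas on the gamma scale. Define
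$$
Q_j=F_{j,n}^{-1}\circ F_j:(0,\infty)\to(0,1).
$$
Let $P$ be the law of $\Gamma=(\Gamma_j)_{j\le K}$ and $\tilde P$ the law of $(Q_j^{-1}(U_j))_{j\le K}$. They have the same one-dimensional marginals, and the bijection $y\mapsto(1-F_j(y_j))_{j\le K}$ carries them to $C_K$ and $\Cn_K$. The measure $P$ is concentrated on $\Omega=\{0<y_1<\dots<y_K\}$.

\begin{proposition}\label{prop:L}
On $\Omega$, the density of $\tilde P$ divided by the density of $P$ is
$$
L(y)=\prod_{j=1}^{K-1}\frac{y_K\,Q_j'(y_j)}{Q_K(y_K)} .
$$
\end{proposition}

We shall see that $-n\log L(\Gamma)$ is approximated by
\begin{equation}\label{eq:Z}
Z=\frac{K(K-1)}4+\sum_{j=1}^{K-1}\Big(\Gamma_j-\frac{\Gamma_K}2\Big)
=\frac{K(K-1)}4+\sum_{i=1}^K\Big(\frac{K+1}2-i\Big)E_i .
\end{equation}
Write $x^\pm=\max(\pm x,0)$ and put $\alpha_K=\E Z^+$.

\begin{theorem}\label{th:tv}
For all $2\le K\le n$ we have $0\le\alpha_K-K(K-1)/4\le(K+1)/12$ and
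\begin{equation}\label{eq:tv}
1-\TV(K,n)=\exp\Big\{-\frac{\alpha_K}n+O\Big(\frac{K^3}{n^2}\Big)\Big\}.
\end{equation}
In particular, as $n\to\infty$:
\begin{enumerate}
\item[(i)] if $K$ is fixed, then $n\TV(K,n)\to\alpha_K$;
\item[(ii)] if $K/\sqrt n\to t\in[0,\infty]$, then $\TV(K,n)\to1-e^{-t^2/4}$.
\end{enumerate}
\end{theorem}

For instance, $\alpha_2=\frac12+\frac1{4e}$.

\begin{remark}\label{rem:supp}
The limit in (ii) is explained by the supports. For $K\le cn$, the proof also shows that $\Cn_K$ gives mass $\exp\{-K(K-1)/(4n)+O(K^3/n^2)\}$ to the support of $C_K$.
\end{remark}

We now keep only the ranks in a set $J=\{j_1<\dots<j_m\}$, and write $\Cn_J$ and $C_J$ for the corresponding marginals. The squared Hellinger distance between laws with densities $p$ and $q$ is $H^2=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$. Their total variation distance lies between $H^2$ and $\sqrt2H$. For $i<j$ put
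$$
\omega(i,j)=\begin{cases}
j/n, & \text{if } j-i=1,\\
(j/n)^2\log(n/j), & \text{if } j-i=2,\\
ij/n^2, & \text{if } j-i\ge3.
\end{cases}
$$

\begin{theorem}\label{th:J}
Let $m\ge2$ and $1\le j_1<\dots<j_m\le n/10$. With $\omega(J)=\sum_{r<m}\omega(j_r,j_{r+1})$,
$$
c\min\{1,\omega(J)\}\le H^2(\Cn_J,C_J)\le C\min\{1,\omega(J)\}.
$$
Hence, along any sequence of such sets, the total variation distance between $\Cn_J$ and $C_J$ tends to zero if and only if $\omega(J)\to0$.
\end{theorem}

\begin{remark}
Take $J=\{d,2d,\dots,K\}$, where $K$ is a multiple of $d$ and $2d\le K\le n/10$. Then $\omega(J)$ has order $K^2/n$ for $d=1$, order $K^3n^{-2}\log(n/K)$ for $d=2$, and order $K^3/(dn^2)$ for $d\ge3$. The respective necessary and sufficient conditions are
$$
K=o(n^{1/2}),\qquad K=o\big(n^{2/3}(\log n)^{-1/3}\big),\qquad K=o(d^{1/3}n^{2/3}).
$$
\end{remark}

\section{Proofs}
\label{sec:proofs}

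We begin with estimates on the maps $Q_j$. The tool is a form of the classical sign change argument for the star order, see \cite[Section 4.B]{SS}.

\begin{lemma}\label{lem:cross}
Let $T$ be an increasing diffeomorphism of $(0,\infty)$ onto $(0,b)$, $b\le\infty$, and let $q$ be the density of $T(\Gamma_j)$. If $\log(q(x)/x^{j-1})$ is concave on $(0,b)$, then $yT'(y)\le T(y)$ for all $y$. If it is convex and $b=\infty$, then $yT'(y)\ge T(y)$ for all $y$.
\end{lemma}

\no\textbf{Proof:} Fix $y$, put $x=T(y)$ and let $p$ be the density of $(x/y)\Gamma_j$. Then $q(x)/p(x)=T(y)/(yT'(y))$. The densities $p$ and $q$ give the same mass to $(0,x)$, and the same mass to $(x,\infty)$. So each of the sets $\{q\ge p\}$ and $\{q\le p\}$ meets both intervals. In the concave case the first set is an interval and therefore contains $x$. In the convex case the same holds for the second. $\square$

\medskip
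Define
$$
s_j(y)=-\log(1-Q_j(y)),\qquad \varepsilon_j(y)=\frac{yQ_j'(y)}{Q_j(y)},\qquad g_j(y)=\log\frac{(n+1)Q_j(y)}y .
$$
We also use $\phi(s)=\log\frac{\sinh(s/2)}{s/2}=\sum_{k\ge1}\log\big(1+\frac{s^2}{4\pi^2k^2}\big)$. For $s>0$ it satisfies
$$
0\le\phi\le\frac{s^2}{24},\qquad 0\le\phi'\le\frac12,\qquad
0\le\phi''=\frac1{s^2}-\frac1{4\sinh^2(s/2)}\le\min\Big(\frac1{12},\frac1{s^2}\Big).
$$

\begin{lemma}\label{lem:Q}
For $1\le j<n$ we have $Q_j\le Q_{j+1}$. For $1\le j\le n$ and $y>0$,
\begin{equation}\label{eq:basic}
\frac1n\le\frac{s_j(y)}y\le\frac1{n-j+1},\qquad s_j'(y)\ge\frac{s_j(y)}y,\qquad e^{-s_j(y)}\le\varepsilon_j(y)\le1 .
\end{equation}
If moreover $j\le n/10$, then
\begin{gather}
\log\frac{ns_j(y)}y\ \text{ and }\ \log(ns_j'(y))\ \text{ are both }\ \frac{j-1}{2n}+O\Big(\frac{j(j+y)}{n^2}\Big),\label{eq:exp}\\
-\frac1n\le g_j'(y)\le0,\qquad\text{and}\qquad g_j'(y)\le-\frac1{4n}\ \text{ if } y\le n,\label{eq:lip}\\
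|g_j(y)|\le\frac{|y-j|+2\sqrt j}n.\label{eq:cent}
\end{gather}
\end{lemma}

\no\textbf{Proof:} The variable $s_j(\Gamma_j)$ is distributed as an exponential order statistic, that is, as $\sum_{k\le j}E_k/(n-k+1)$. This sum lies between $\Gamma_j/n$ and $\Gamma_j/(n-j+1)$, and comparing quantiles gives the first part of \eqref{eq:basic}. The density of $s_j(\Gamma_j)$ is proportional to
$$
(1-e^{-s})^{j-1}e^{-(n-j+1)s}=s^{j-1}e^{-V(s)},\qquad V(s)=\Big(n-\frac{j-1}2\Big)s-(j-1)\phi(s).
$$
This form is familiar from gamma approximations of the incomplete beta function \cite{Wise,Doman}. Since $V$ is concave, Lemma \ref{lem:cross} gives $ys_j'\ge s_j$. Since $f_{j,n}(u)/u^{j-1}$ is log-concave, it also gives $\varepsilon_j\le1$. Furthermore,
\begin{equation}\label{eq:el}
\varepsilon_j=\frac{ys_j'}{s_j}\cdot\frac{s_j}{e^{s_j}-1},\qquad
\max\Big(e^{-s},1-\frac s2\Big)\le\frac s{e^s-1}\le\frac1{1+s/2},
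\end{equation}
which completes \eqref{eq:basic}. For $j<n$ and $u=Q_j(y)$ we obtain
$$
F_{j+1,n}(u)=F_{j,n}(u)-\frac{uf_{j,n}(u)}j=F_j(y)-\frac{yf_j(y)}{j\,\varepsilon_j(y)}\le F_j(y)-\frac{yf_j(y)}j=F_{j+1}(y).
$$
Thus $Q_j\le Q_{j+1}$.

Now suppose $\kappa=j/n\le1/10$, and define $v=v(y)>0$ by $s_j(y)=v+\kappa v^2$. The density of $v(\Gamma_j)$, divided by $v^{j-1}$, is proportional to
$$
(1+\kappa v)^{j-1}(1+2\kappa v)\exp\{-V(v+\kappa v^2)\}.
$$
This is log-concave because, with $s=v+\kappa v^2$,
$$
\frac{d^2}{dv^2}V(v+\kappa v^2)=2\kappa V'(s)-(j-1)\phi''(s)(1+4\kappa s)\ge2\kappa(n-j+1)-j>0 .
$$
Lemma \ref{lem:cross} yields $yv'\le v$, whence
\begin{equation}\label{eq:two}
1\le\frac{ys_j'}{s_j}\le\frac{1+2\kappa v}{1+\kappa v}\le1+\kappa s_j .
\end{equation}
In particular the derivative of $\log(ns_j(y)/y)$ lies in $[0,2j/n^2]$. Near zero, $F_j(y)\sim y^j/j!$ and $F_{j,n}(u)\sim\binom nju^j$, so
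$$
\lim_{y\downarrow0}\log\frac{ns_j(y)}y=-\frac1j\sum_{k=0}^{j-1}\log\Big(1-\frac kn\Big)=\frac{j-1}{2n}+O\Big(\frac{j^2}{n^2}\Big).
$$
Together with \eqref{eq:two}, this proves \eqref{eq:exp}.

Next, $yg_j'=\varepsilon_j-1\in[-s_j/2,0]$, which gives the first part of \eqref{eq:lip}. If $y\le n$, then $s_j\le10/9$, and \eqref{eq:el} and \eqref{eq:two} give
$$
\varepsilon_j\le\frac{1+s_j/10}{1+s_j/2}\le1-\frac{s_j}4\le1-\frac y{4n}.
$$
This is the second part. Finally, $U_j$ has the law of $\Gamma_j/\Gamma_{n+1}$, so $\E g_j(\Gamma_j)=\E\log((n+1)/\Gamma_{n+1})$. This lies in $[0,1/n]$ by Jensen's inequality. Hence $n|g_j(y)|\le1+\E|y-\Gamma_j|$, and \eqref{eq:cent} follows. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{th:unif}:} \emph{Upper bound.} We may assume $K\le n/10$. In the coordinates $(n+1)Q_j(y_j)$, the measures $\tilde P$ and $P$ become the laws of
$$
U^*=((n+1)U_j)_{j\le K}\qquad\text{and}\qquad\Gamma^*=(\Gamma_je^{g_j(\Gamma_j)})_{j\le K}.
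$$
Passing to complements if needed, it suffices to bound $|\PP(U^*\in A)-\PP(\Gamma^*\in A)|$ for Borel sets $A\subset(0,\infty)^K$ with nonincreasing indicator. We compare both probabilities with $\PP(\Gamma\in A)$.

The first comparison is the known one \cite{DF,Reiss}, and we recall a proof. The density of $U^*$ with respect to $P$ is
$$
\frac{n!}{(n-K)!\,(n+1)^K}\Big(1-\frac{y_K}{n+1}\Big)^{n-K}e^{y_K},\qquad y_K<n+1.
$$
Its maximum is attained at $y_K=K+1$, and is at most $\sqrt{(n+1)/(n-K)}$ because $k!\,e^kk^{-k-1/2}$ decreases in $k$. So the laws of $U^*$ and $\Gamma$ are within $CK/n$ in total variation.

For the second comparison write $\Gamma=\Gamma_K\theta$. The vector $\theta$ is independent of $\Gamma_K$. Put $\Delta=\max_{j\le K}|K\theta_j-j|$. Since $K\theta_j-j=\E[\Gamma_j-j\mid\theta]$, the inequalities of Jensen and Doob give $\E\Delta\le2\sqrt K$. By \eqref{eq:cent},
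$$
\max_{j\le K}|g_j(\Gamma_j)|\le w:=\frac{|\Gamma_K-K|+\Delta+2\sqrt K}n .
$$
Given $\theta$, there is $r_0\in[0,\infty]$ such that $r\theta\in A$ for $r<r_0$ and $r\theta\notin A$ for $r>r_0$. We have $e^{-w}\Gamma\le\Gamma^*\le e^w\Gamma$ coordinatewise. So if exactly one of $\Gamma,\Gamma^*$ belongs to $A$, then $|\log\Gamma_K-\log r_0|\le w$.

By Stirling's formula, the density of $\log\Gamma_K$ at $\log(K(1+t))$ is at most
$$
\sqrt K\exp\{-K(t-\log(1+t))\}\le\sqrt K\exp\{-K\min(t^2,|t|)/4\}.
$$
On the region $k\le|\Gamma_K-K|/\sqrt K<k+1$, $k=0,1,\dots$, this density is at most $\sqrt Ke^{-k/4}$, while $w\le(\Delta+(k+3)\sqrt K)/n$. Conditioning on $\theta$, we get
$$
|\PP(\Gamma\in A)-\PP(\Gamma^*\in A)|\le\sum_{k\ge0}2\sqrt Ke^{-k/4}\,\frac{\E\Delta+(k+3)\sqrt K}n\le C\frac Kn .
$$

\emph{Lower bound.} Let $i=\lceil K/2\rceil$, and let $\tau_n$ and $\tau$ be Kendall's tau of the coordinates $(i,K)$ under $\Cn_K$ and $C_K$. Kendall's tau of a bivariate copula $A$ is $4\int A\,dA-1$, and $\int A\,dB=\int B\,dA$ for any two such copulas. Hence $|\tau-\tau_n|\le8D_\infty(K,n)$, and it suffices to show $\tau-\tau_n\ge cK/n$.

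We use the description of Kendall's tau by two pooled samples, compare \cite{AGK}. Merge two independent copies of $(\Gamma_j)_{j\ge1}$ in increasing order, and mark each point by $+1$ or $-1$ according to whether it comes from the first or the second copy. The partial sums $S_k$ of the marks form a simple random walk. The $j$th point of the first copy precedes that of the second if and only if $S_{2j-1}>0$. With $l=2i-1$ and $m=2K-1$, it follows that
$$
\tau=\E\sgn(S_lS_m)=\E\chi(|S_m|),\qquad\chi(s)=\E[\sgn S_l\mid S_m=s].
$$
Given $S_m$, the first $m$ marks are in uniformly random order. So $\chi$ is nondecreasing, and $\chi(1)<1=\chi(m)$.

For two copies of $(U_j)_{j\le n}$ we get the same walk conditioned on $S_{2n}=0$. Thus $\tau_n=\E[(\chi\lambda)(|S_m|)]$, where $\lambda(s)=\PP(S_{2n-m}=s)/\PP(S_{2n}=0)$ and $\E\lambda(|S_m|)=1$. For odd $s\in[1,m-2]$,
$$
\lambda(s+2)=\lambda(s)\Big(1-\frac{2s+2}{2n-m+s+2}\Big)\le\lambda(s)e^{-(s+1)/n}.
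$$
Therefore $\lambda(s)e^{s^2/(4n)}$ is nonincreasing on the values of $|S_m|$. Let $\E_t$ refer to the probability with density proportional to $\exp(-tS_m^2/m)$. A nondecreasing and a nonincreasing function of $|S_m|$ have nonpositive covariance, so $\tau_n\le\E_{m/(4n)}\chi(|S_m|)$. Differentiating in $t$, we obtain
$$
\tau-\tau_n\ge\int_0^{m/(4n)}\nu_K(t)\,dt,\qquad\nu_K(t)=\operatorname{Cov}_t\big(\sgn(S_lS_m),\,S_m^2/m\big).
$$
Each $\nu_K$ is continuous and strictly positive on $[0,1/2]$, since $\chi$ is nondecreasing and not constant. Suppose $K\to\infty$ and $t_K\to t\in[0,1/2]$. By the central limit theorem and the uniform integrability of $S_m^2/m$, $\nu_K(t_K)$ converges to $\operatorname{Cov}_t(\sgn(N_1N_2),N_2^2)$. Here $N_1,N_2$ are jointly standard normal with correlation $1/\sqrt2$, and the weight is $\exp(-tN_2^2)$. This limit is positive, because $\E[\sgn(N_1N_2)\mid N_2]$ is a strictly increasing function of $|N_2|$. By compactness, $\nu_K(t)\ge c$ for all $K\ge2$ and $t\in[0,1/2]$. As $m/(4n)<1/2$, we conclude that $\tau-\tau_n\ge cK/n$. $\square$

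\bigskip

\no\textbf{Proof of Proposition \ref{prop:L}:} For $y\in\Omega$, Lemma \ref{lem:Q} gives $Q_1(y_1)<\dots<Q_K(y_K)$. Hence the densities of $P$ and $\tilde P$ at $y$ are
$$
e^{-y_K}\qquad\text{and}\qquad\frac{n!}{(n-K)!}(1-Q_K(y_K))^{n-K}\prod_{j=1}^KQ_j'(y_j).
$$
Differentiating $F_{K,n}\circ Q_K=F_K$ gives
$$
\frac{n!}{(n-K)!}(1-Q_K(y_K))^{n-K}Q_K'(y_K)=e^{-y_K}\Big(\frac{y_K}{Q_K(y_K)}\Big)^{K-1},
$$
and the formula follows. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{th:tv}:} By \eqref{eq:Z}, $\E Z=K(K-1)/4$ and $\operatorname{Var}Z=K(K^2-1)/12$. The bounds on $\alpha_K=\E Z+\E Z^-$ follow from $Z^-\le(Z-\E Z)^2/(4\E Z)$.

Write $L=L(\Gamma)$, so that $1-\TV(K,n)=\E\min(1,L)$. First suppose $K\le\gamma n$, where $\gamma\le1/10$ is a small absolute constant. We have $Q_j'=s_j'e^{-s_j}$ and $\log Q_K=\log s_K-s_K/2+\phi(s_K)$. So \eqref{eq:basic} and \eqref{eq:exp} give, for $j\le K$,
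\begin{align*}
\log(nQ_j'(y))&=\frac{j-1}{2n}-\frac yn+O\Big(\frac{K(K+y)}{n^2}\Big),\\
\log\frac{nQ_K(y)}y&=\frac{K-1}{2n}-\frac y{2n}+\phi(s_K(y))+O\Big(\frac{K(K+y)}{n^2}\Big).
\end{align*}
Since $0\le\phi(s_K(y))\le y^2/n^2$, Proposition \ref{prop:L} yields $\log L=-Z/n+R$, where
$$
R^+\le\frac{CK^2(K+\Gamma_K)}{n^2},\qquad R^-\le\frac{CK(K+\Gamma_K)^2}{n^2}.
$$
By Jensen's inequality,
$$
\E\min(1,L)\ge\E e^{-Z^+/n-R^-}\ge\exp\{-\alpha_K/n-CK^3/n^2\}.
$$
In the other direction,
\begin{equation}\label{eq:cs}
\E\min(1,L)\le\E e^{-Z^+/n+R^+}\le e^{-\alpha_K/n}\big(\E e^{-2(Z^+-\alpha_K)/n}\big)^{1/2}\big(\E e^{2R^+}\big)^{1/2}.
\end{equation}
As $\E e^{a\Gamma_K}=(1-a)^{-K}$ for $a<1$, we have $\E e^{2R^+}\le e^{CK^3/n^2}$ if $\gamma$ is small enough. Let $\xi_1,\dots,\xi_K$ be the martingale differences of $Z^+$ with respect to $E_1,\dots,E_K$. By \eqref{eq:Z}, $Z^+$ is $K/2$-Lipschitz in each $E_i$, so $|\xi_i|\le K(E_i+1)/2$. Using $e^x\le1+x+x^2e^{|x|}$ and $K/n\le1/10$, we get
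$$
\E[e^{-2\xi_i/n}\mid E_1,\dots,E_{i-1}]\le1+CK^2/n^2 .
$$
Thus $\E e^{-2(Z^+-\alpha_K)/n}\le e^{CK^3/n^2}$, and \eqref{eq:cs} completes the proof of \eqref{eq:tv} for $K\le\gamma n$. The same estimates with $Z$ in place of $Z^+$ apply to $\tilde P(\Omega)=\E L$ and prove Remark \ref{rem:supp}.

If $K>\gamma n$, then $\alpha_K/n\le n\le CK^3/n^2$. So it is enough to show that $\E\min(1,L)\ge e^{-2n}$. By \eqref{eq:basic}, $Q_j'\ge e^{-s_j}/n$. Since also $Q_K\le1$,
$$
(\log L)^-\le\sum_{j<K}s_j(\Gamma_j)+\frac{(K-1)n}{\Gamma_K}.
$$
The sum has mean at most $\sum_{j\le n}\E[-\log(1-U_j)]=n$, and the last term has mean $n$. Jensen's inequality gives the required bound.

Statement (i), and statement (ii) for finite $t$, are immediate from \eqref{eq:tv}. The case $t=\infty$ follows because $\TV(K,n)$ is nondecreasing in $K$, by \eqref{eq:cop}. $\square$

\bigskip

The last theorem will be reduced to pairs of ranks. Fix $i<j\le n/10$ and put
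$$
d=j-i,\qquad Y=\Gamma_j,\qquad G=\Gamma_j-\Gamma_i,\qquad B=\Gamma_i/\Gamma_j .
$$
The variable $B$ has the $\mathrm{Beta}(i,d)$ law and is independent of $(\Gamma_k)_{k\ge j}$. The ratio $U_i/U_j$ has the same law and is independent of $(U_k)_{k\ge j}$. So $P$ and $\tilde P$ are Markov chains when read backwards. Given that coordinate $j$ equals $y$, coordinate $i$ is distributed as $yB$ under $P$, and as $Q_i^{-1}(Q_j(y)B)$ under $\tilde P$. Let $h_{ij}(y)$ be the squared Hellinger distance between these conditional laws. The second density divided by the first is
\begin{equation}\label{eq:ell}
\ell(x,y)=\varepsilon_i(x)\,\frac{\beta(Q_i(x)/Q_j(y))}{\beta(x/y)},\qquad\beta(b)=b^i(1-b)^{d-1}\mathbf 1_{\{b<1\}},
\end{equation}
with the value $\infty$ where only the denominator vanishes.

\begin{lemma}\label{lem:pair}
For $1\le i<j\le n/10$,
$$
\E h_{ij}(Y)\le C\omega(i,j)\qquad\text{and}\qquad\PP\big(h_{ij}(Y)\ge c\,\omega(i,j)\big)\ge c .
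$$
\end{lemma}

\no\textbf{Proof:} \emph{Step 1: a coupling estimate.} Let $\zeta_1=g_i(\Gamma_i)-g_j(Y)$. Then $\zeta_1=T_1-T_2$, where
$$
T_1=\log\big((n+1)Q_i(\Gamma_i)\big),\qquad T_2=\log\big((n+1)BQ_j(Y)\big)=\log\Gamma_i+g_j(Y).
$$
Both have the law of $\log((n+1)U_i)$, so $\E\zeta_1=0$. Put
$$
T_0=\log\Gamma_i+g_j(\Gamma_i+d)=\log\frac{\Gamma_i}{\Gamma_i+d}+\log\big((n+1)Q_j(\Gamma_i+d)\big).
$$
The variables $T_0$ and $T_1$ are increasing functions of $\Gamma_i$. Among all couplings of two laws on the line, the monotone one minimizes the $L^p$ distance for $p\ge1$, see \cite[Section 2]{BL}. Hence, by \eqref{eq:lip},
$$
\|T_1-T_0\|_{16}\le\|T_2-T_0\|_{16}\le\|G-d\|_{16}/n.
$$
It follows that
\begin{equation}\label{eq:zeta}
\|\zeta_1\|_{16}\le C\sqrt d/n .
\end{equation}
Let $\delta=g_j-g_i$, which is nonnegative by Lemma \ref{lem:Q}. By \eqref{eq:lip},
\begin{equation}\label{eq:delta}
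0\le\zeta_1+\delta(Y)=g_i(\Gamma_i)-g_i(Y)\le G/n .
\end{equation}
In particular, $\|\delta(Y)\|_{16}\le C/n$ when $d\le8$.

\smallskip
\emph{Step 2: the upper bound.} As $h_{ij}\le1$, we may assume $n\ge64$. Then $W=e^{2Y/n}$ satisfies $\|W\|_{16}\le C$. Let $X=Q_i^{-1}(Q_j(Y)B)$, which has the law of $\Gamma_i$, and let $\zeta_2=\log(X/\Gamma_i)$. Note that $\zeta_1=\log Q_i(\Gamma_i)-\log Q_i(X)$. Between $\Gamma_i$ and $X$ we have $Q_i\le Q_j(Y)$, so there $\varepsilon_i\ge1-Q_j(Y)\ge1/W$ by \eqref{eq:basic}. The mean value theorem gives $|\zeta_2|\le W|\zeta_1|$. Thus both $\zeta=\zeta_1$ and $\zeta=\zeta_2$ satisfy
\begin{equation}\label{eq:both}
|\zeta|\le W|\zeta_1|,\qquad\|\zeta\|_8\le C\sqrt d/n .
\end{equation}
From $(\sqrt p-\sqrt q)^2\le(p+q)\min(1,\log^2(q/p))$ we get
$$
\E h_{ij}(Y)\le\E\min(1,\log^2\ell(\Gamma_i,Y))+\E\min(1,\log^2\ell(X,Y)).
$$
Put $\Psi(\zeta)=\log(\beta(Be^\zeta)/\beta(B))$. By \eqref{eq:ell}, the two logarithms are $\log\varepsilon_i(\Gamma_i)+\Psi(\zeta_1)$ and $\log\varepsilon_i(X)-\Psi(\zeta_2)$. Since $|\log\varepsilon_i(x)|\le2x/n$, the terms in $\varepsilon_i$ contribute at most $Ci^2/n^2\le C\omega(i,j)$. It remains to bound $\E\min(1,\Psi(\zeta)^2)$ under \eqref{eq:both}.

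Let $\Theta=B/(1-B)=\Gamma_i/G$ and $\mathcal A=\{(1+\Theta)|\zeta|\le1/4\}$. On $\mathcal A$ we have $\Psi(\zeta)=i\zeta+(d-1)\log(1-\Theta(e^\zeta-1))$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\Psi(\zeta)|\le|\zeta|\,|i-(d-1)\Theta|+Cd\,\zeta^2\,\Theta(1+\Theta).
\end{equation}

Suppose $d\ge9$. Then $\|1/G\|_8\le9/d$. Hence $\|\Theta\|_8\le Ci/d$, $\|1+\Theta\|_8\le Cj/d$ and
$$
\|i-(d-1)\Theta\|_4=\Big\|\frac{i(G-d+1)-(d-1)(\Gamma_i-i)}G\Big\|_4\le C\sqrt{ij/d}.
$$
By H\"older's inequality, the right side of \eqref{eq:taylor} has $L^2$ norm at most $C\sqrt{ij}/n$. Moreover,
$$
\PP(\mathcal A^c)\le16\,\E[(1+\Theta)^2\zeta^2]\le C(d+i^2/d)/n^2\le Cij/n^2.
$$
This settles the case $d\ge9$.

Suppose $d\le8$. By \eqref{eq:taylor} and the definition of $\mathcal A$, we have everywhere
$$
\min(1,\Psi(\zeta)^2)\le C\min(1,(i+\Theta)^2\zeta^2).
$$
By \eqref{eq:delta} and \eqref{eq:both}, $\Theta|\zeta|\le W\delta(Y)\Theta+W\Gamma_i/n$. The terms $i|\zeta|$ and $W\Gamma_i/n$ contribute at most $Ci^2/n^2$. Next, $\PP(G<a)\le a^d$ implies $\PP(\Theta>t)\le\E\Gamma_i^d/t^d\le(j/t)^d$. The variable $W\delta(Y)$ is independent of $\Theta$ and has $L^8$ norm at most $C/n$. Therefore $\PP(W\delta(Y)\Theta>u)\le C(j/(nu))^d$, and
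$$
\E\min\big(1,(W\delta(Y)\Theta)^2\big)\le C\int_0^1u\min\Big(1,\Big(\frac j{nu}\Big)^d\Big)du\le C\omega(i,j).
$$
For $3\le d\le8$, the last step uses $j\le9i$.

\smallskip
\emph{Step 3: a lower bound of order $ij/n^2$ for every $d$.} Applying the map $Q_i/Q_j(y)$ to both conditional laws shows that $h_{ij}(y)$ is the squared Hellinger distance between the laws of $\pi_y(B)$ and $B$, where
$$
\pi_y(b)=\frac{Q_i(yb)}{Q_j(y)}=be^{\eta(b,y)},\qquad\eta(b,y)=g_i(yb)-g_j(y).
$$
The variable $\log B$ has a log-concave density $f$. Its variance is $\sigma^2=\sum_{k=i}^{j-1}k^{-2}$, which lies between $d/(ij)$ and $2d/(ij)$. We use two standard facts on log-concave densities \cite[Appendix B]{BL}: $1/(\sqrt{12}\,\sigma)\le\sup f\le1/\sigma$, and the composition of $f$ with its quantile function is concave. They imply that $f\ge c/\sigma$ between the quartiles. They also imply that the quantiles $b_1<b_2$ of $B$ of orders $1/3$ and $2/3$ satisfy $\log(b_2/b_1)\ge\sigma/3$.

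As $\pi_y$ is increasing, the two laws give the masses $\PP(B\le b_k)$ and $\PP(B\le b_ke^{\eta(b_k,y)})$ to the interval $(0,\pi_y(b_k)]$. These differ by at least $c\min(1,|\eta(b_k,y)|/\sigma)$. Consequently,
\begin{equation}\label{eq:low}
h_{ij}(y)\ge c\min\Big(1,\frac{ij}d\max_{k=1,2}\eta(b_k,y)^2\Big).
\end{equation}
Consider $y\in I=[j,j+\sqrt j]$, where $f_j\ge c/\sqrt j$ by Stirling's formula. If $b_1\ge1/8$, then \eqref{eq:lip} gives
$$
\eta(b_1,y)-\eta(b_2,y)\ge\frac{y(b_2-b_1)}{4n}\ge\frac{j\sigma}{96n}\ge\frac{\sqrt d}{96n}.
$$
If $b_1<1/8$, then \eqref{eq:lip} gives $\partial_y\eta(b_1,y)\ge1/(8n)$ on $I$. So $|\eta(b_1,y)|\ge\sqrt j/(32n)$ on a subset of $I$ of measure at least $\sqrt j/2$. In both cases, \eqref{eq:low} shows that $h_{ij}(Y)\ge c\,ij/n^2$ with probability at least $c$. This finishes the proof for $d\ge3$.

\smallskip
\emph{Step 4: the gaps $d=1$ and $d=2$.} By $\E\zeta_1=0$, \eqref{eq:delta} and \eqref{eq:lip},
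$$
\E\delta(Y)\ge\frac{\E[G;\,Y\le n]}{4n}\ge\frac{\PP(G>1)-\PP(Y>n)}{4n}\ge\frac{e^{-1}-1/10}{4n}.
$$
Also $\|\delta(Y)\|_2\le C/n$. By the inequalities of Paley--Zygmund and Markov, with probability at least $c$ the value $y$ of $Y$ satisfies
$$
c/n\le\delta(y)\le C/n,\qquad y\le Cj .
$$
Fix such a $y$. If $d=1$, we use $\pi_y(B)<\pi_y(1)=e^{-\delta(y)}$ to obtain
$$
h_{ij}(y)\ge\tfrac12\PP(B>e^{-\delta(y)})=\tfrac12(1-e^{-i\delta(y)})\ge cj/n .
$$
If $d=2$, take $b=1-t$ with $1/n\le t\le\gamma/j$, where $\gamma$ is a small absolute constant. The number $\eta=\eta(b,y)$ lies in $[-\delta(y),-\delta(y)+yt/n]$, hence in $[-C/n,-c/n]$ for small $\gamma$. By \eqref{eq:ell},
$$
\log\ell(yb,y)=\log\varepsilon_i(yb)+i\eta+\log\Big(1+\frac{b(1-e^\eta)}t\Big)\ge-\frac{Cj}n+\frac c{nt}.
$$
Since $j/n\le\gamma/(nt)$, after decreasing $\gamma$ this is at least $c/(2nt)$. The density of $B$ at $b$ is $i(i+1)b^{i-1}t\ge cj^2t$. If $n/j\ge\gamma^{-2}$, we conclude that
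$$
h_{ij}(y)\ge\tfrac12\E\big(\sqrt{\ell(yB,y)}-1\big)^2\ge c\int_{1/n}^{\gamma/j}\frac{j^2t}{(nt)^2}\,dt\ge c\,\frac{j^2}{n^2}\log\frac nj .
$$
If $n/j<\gamma^{-2}$, then $\omega(i,j)\le Cij/n^2$ and Step 3 applies. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{th:J}:} Write $H^2=H^2(\Cn_J,C_J)$. Let $p_r$ and $\tilde p_r$ be the densities of the coordinates $j_r,\dots,j_m$ under $P$ and $\tilde P$, and let $h_r=h_{j_rj_{r+1}}(y_{j_{r+1}})$. By the Markov property,
$$
\int\sqrt{p_r\tilde p_r}=\int\sqrt{p_{r+1}\tilde p_{r+1}}\,(1-h_r).
$$
Since $p_m=\tilde p_m$, summation gives
\begin{equation}\label{eq:sum}
H^2=\sum_{r=1}^{m-1}\int\sqrt{p_{r+1}\tilde p_{r+1}}\;h_r .
\end{equation}
Bound the geometric mean by the arithmetic mean, and recall that $P$ and $\tilde P$ have the same one-dimensional marginals. We get
$$
H^2\le\sum_{r<m}\E h_{j_rj_{r+1}}(\Gamma_{j_{r+1}}),
$$
a version of the subadditivity inequality of Daskalakis and Pan \cite{DP}. By Lemma \ref{lem:pair}, $H^2\le C\omega(J)$, and of course $H^2\le1$.

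For the lower bound, let $\gamma$ be the constant in the second assertion of Lemma \ref{lem:pair}. The set $\{h_r\ge\gamma\,\omega(j_r,j_{r+1})\}$ has mass at least $\gamma$ under $p_{r+1}$. The integral of $\min(p_{r+1},\tilde p_{r+1})$ over this set is therefore at least $\gamma-\sqrt2H$. If $\sqrt2H\le\gamma/2$, then \eqref{eq:sum} gives $H^2\ge\gamma^2\omega(J)/2$. Otherwise $H^2\ge\gamma^2/8$. $\square$

\end{document}
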